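# ALTERNATING CQ-ALGORITHMS WITH DELAYS: A SQUARE-ROOT LAW FOR THE STEP SIZE AND A CHARACTERIZATION OF SPLIT EQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C,Q$ be nonempty closed convex subsets of real Hilbert spaces and let $A,B$ be bounded linear operators. We consider the split equality problem

$$(SEP)\qquad \text{find } x\in C,\ y\in Q\ \text{ such that } Ax=By,$$

and finite networks of such equalities. We study Moudafi's alternating CQ-algorithm when each agent uses outdated values of the other variables. Suppose that the delays are at most $D$ and vary by at most $J\le D$ on each link. We prove that the critical normalized constant step, below which the algorithm is minimizing on all solvable convex problems of this type, has the exact order

$$\frac1{\sqrt{1+DJ}}\,,$$

with absolute constants. The classical guarantee has order $1/D$. Sharpness is shown by unconstrained two-agent examples whose matrices depend on $D$, $J$ and the step. In particular, however small the step, a fluctuation of one time unit in a long enough delay can cause divergence.

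We also study bounded *fair* delays, under which each value is read at most once per link, surely or in conditional mean. For these, weak convergence holds under the step bound of the undelayed theorem. Conversely, a coupling $\sum_iA_ix_i=0$ admits steps within this bound that work for all convex constraints and all fair delays only if its squared residual is that of a network of split equalities.

*2020 Mathematics Subject Classification.* Primary 65K10, 90C25; Secondary 47J25, 65Y05, 39A30.

*Key words and phrases.* Split equality problem, CQ-algorithm, asynchronous iteration, delay, jitter, firmly quasi-nonexpansive operator.

## 1. Introduction and Preliminaries

Problem (SEP) was introduced by Moudafi [13] as an extension of the split feasibility problem of Censor and Elfving [6]. It describes agents who interact only through parts of their variables, as in domain decomposition and in potential games [2]. Extending Byrne's CQ-algorithm [5], he proposed

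$$(ACQA)\qquad\begin{cases}x_{k+1}=P_C\big(x_k-\gamma A^*(Ax_k-By_k)\big),\\ y_{k+1}=P_Q\big(y_k+\gamma B^*(Ax_{k+1}-By_k)\big).\end{cases}$$

He proved weak convergence for solvable problems when $\gamma\|A\|^2<1$ and $\gamma\|B\|^2<1$. This scheme requires each agent to know the latest value of its partner. We ask what becomes of the step bound when information takes time to travel.

Let $m\ge2$, let $A_i:H_i\to H_0$ $(1\le i\le m)$ be bounded linear operators between real Hilbert spaces, and set $\lambda_i=\|A_i\|^2$. For mappings $U_i:H_i\to H_i$, consider the problem

$$\text{find } x_i\in \operatorname{Fix}U_i\ \text{ such that }\ \sum_iA_ix_i=0. \tag{1.1}$$

For proper lower semicontinuous convex functions $f_i$, consider also

$$\text{minimize }\ \Phi(x)=\sum_if_i(x_i)+\frac12\Big\|\sum_iA_ix_i\Big\|^2. \tag{1.2}$$

In the second case we take $U_i=\operatorname{prox}_{\gamma_if_i}$, which is a projection when $f_i$ is an indicator function. Given steps $\gamma_i>0$ and a point $x^0$, put $x^k=x^0$ for $k<0$. At step $k\ge0$, compute for $i=1,\dots,m$ in turn

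$$(DCQA)\qquad x_i^{k+1}=U_i\Big(x_i^k-\gamma_iA_i^*\Big(A_ix_i^k+\sum_{j\ne i}A_jx_j^{k-d_{ij}(k)}\Big)\Big).$$

We say that agent $i$ *reads* $x_j^{k-d_{ij}(k)}$ on the link $(i,j)$. The delays are integers, with $d_{ij}(k)\ge0$ for $j>i$ and $d_{ij}(k)\ge-1$ for $j<i$. **Throughout, they are bounded above by some integer $D$.** They have *jitter at most $J$* if $|d_{ij}(k)-d_{ij}(k')|\le J$ for all $i,j,k,k'$. We recover (ACQA) with $m=2$, $A_1=A$, $A_2=-B$, $d_{12}=0$ and $d_{21}=-1$.

We call the coupling *pairwise* if there are Hilbert spaces $H_{ij}=H_{ji}$ and bounded linear operators $A_{ij}:H_i\to H_{ij}$ such that

$$\Big\|\sum_iA_ix_i\Big\|^2=\sum_{i<j}\|A_{ij}x_i-A_{ji}x_j\|^2\qquad\text{for all }x. \tag{1.3}$$

Every coupling of two agents is pairwise. Every finite network of split equalities $A_{ij}x_i=A_{ji}x_j$ gives a pairwise coupling, with $H_0=\bigoplus_{i<j}H_{ij}$.

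Three lines of earlier work are relevant.

- For general couplings, the theory of partially asynchronous methods uses steps of order $1/D$; see [3, 16]. Delay-dependent steps also appear in primal-dual methods [12] and in networks of linear agreement constraints [20].
- Steps independent of arbitrary delays are available under contraction or nonexpansiveness in a maximum norm. This covers diagonally dominant problems [3, 7, 17] and consensus problems [18]. Theorem 3.3 below shows that no such result holds for general split equalities.
- In control theory, passivity gives stability under constant delays, by counting the energy of the signals in transit [1, 9].

Let $\rho^*(D,J)$ be the supremum of the numbers $\rho$ with the following property: $\Phi(x^k)\to\min\Phi$ for every solvable problem (1.2) with pairwise coupling, every starting point, all steps with $\gamma_i\lambda_i\le\rho$, and all delays bounded by $D$ with jitter at most $J$. Our main result is that, for an absolute constant $K$,

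$$\rho^*(D,0)=1,\qquad \frac1{40\sqrt{DJ}}\le\rho^*(D,J)\le\frac K{\sqrt{DJ}}\quad(1\le J\le D). \tag{1.4}$$

Thus the step is governed by the geometric mean of the delay and the jitter. The constants do not depend on the number of agents, the graph or the dimensions.

Section 2 treats fair delays, which include constant ones. Section 3 completes the proof of (1.4). Section 4 shows that only pairwise couplings tolerate all fair delays with a fixed step. Section 5 gives special cases.

We say that a sequence *grows exponentially* if $\limsup_k\|x^k\|^{1/k}>1$.

## 2. Convergence of the delayed CQ-algorithm

In this section and the next, the coupling is pairwise. Put $L_i\xi=(A_{ij}\xi)_{j\ne i}$. By (1.3), $L_i^*L_i=A_i^*A_i$ and $A_i^*A_j=-A_{ij}^*A_{ji}$. Hence (DCQA) reads

$$x_i^{k+1}=U_i\big(x_i^k-\gamma_iL_i^*(L_ix_i^k-v_i^k)\big),\qquad v_i^k=\big(A_{ji}x_j^{k-d_{ij}(k)}\big)_{j\ne i}.$$

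A mapping $U$ is firmly nonexpansive if, for all $u,\tilde u$,

$$\|Uu-U\tilde u\|^2\le\|u-\tilde u\|^2-\|(u-Uu)-(\tilde u-U\tilde u)\|^2. \tag{2.1}$$

It is firmly quasi-nonexpansive if (2.1) holds whenever $\tilde u\in\operatorname{Fix}U$. Proximity mappings are firmly nonexpansive. Our first lemma isolates, for one agent, the computation made in [13].

**Lemma 2.1.** *Let $x^+=U(x-\gamma L^*(Lx-v))$ and $\tilde x^+=U(\tilde x-\gamma L^*(L\tilde x-\tilde v))$. Suppose either that $U$ is firmly nonexpansive, or that $U$ is firmly quasi-nonexpansive, $\tilde x\in\operatorname{Fix}U$ and $\tilde v=L\tilde x$. Set $\xi=x-\tilde x$, $\xi^+=x^+-\tilde x^+$, $\nu=v-\tilde v$ and $r=L\xi-\nu$. Then*

$$\frac{\|\xi^+\|^2-\|\xi\|^2}\gamma\le\|\nu\|^2-\|L\xi\|^2-\delta, \tag{2.2}$$

*where $\delta=(1-\gamma\|L\|^2)\|r\|^2+\gamma^{-1}\|\xi^+-\xi+\gamma L^*r\|^2$.*

*Proof.* By (2.1), $\|\xi^+\|^2\le\|\xi-\gamma L^*r\|^2-\|\xi^+-\xi+\gamma L^*r\|^2$. Expand the first square on the right and use $2\langle L\xi,r\rangle=\|L\xi\|^2+\|r\|^2-\|\nu\|^2$. □

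**Lemma 2.2.** *Suppose that (1.2) has a solution and that the iterates of (DCQA) for (1.2) satisfy $\sum_k\|x^{k+1}-x^k\|^2<\infty$. Then $\Phi(x^k)\to\min\Phi$, and every weak cluster point of $(x^k)$ is a minimizer.*

*Proof.* The vectors

$$g_i^{k+1}=\frac{x_i^k-x_i^{k+1}}{\gamma_i}+A_i^*\Big(A_i(x_i^{k+1}-x_i^k)+\sum_{j\ne i}A_j\big(x_j^{k+1}-x_j^{k-d_{ij}(k)}\big)\Big)$$

define $g^{k+1}\in\partial\Phi(x^{k+1})$. Since the delays are bounded, $\sum\|g^k\|^2<\infty$. The inequality $\Phi(x^{k+1})\le\Phi(x^k)+\|g^{k+1}\|\,\|x^{k+1}-x^k\|$ then shows that $\Phi(x^k)$ converges. For a minimizer $s$,

$$\Phi(x^k)-\Phi(s)\le\|g^k\|\,\|x^k-s\|=O(\sqrt k\,\|g^k\|),$$

and $\liminf\sqrt k\|g^k\|=0$. So the limit is $\min\Phi$. The last assertion follows from weak lower semicontinuity. □

Let $n_{ij}(l)=\#\{k\ge0:k-d_{ij}(k)=l\}$ be the number of times agent $i$ reads $x_j^l$. Deterministic delays are called **fair** if $n_{ij}(l)\le1$ for all $i\ne j$ and all large $l$. Messages may be reordered.

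For random delays, with $D$ and $x^0$ deterministic, number the individual updates $t=1,2,\dots$ in their order of execution. The delays are called **fair** if there are a filtration $(\mathcal F_t)$ and an integer $l_0$ such that the value computed at update $t$ is $\mathcal F_t$-measurable and

$$\mathbb E[n_{ij}(l)\mid\mathcal F_t]\le1\quad\text{whenever update $t$ computes $x_j^l$},\ l\ge l_0,\ i\ne j.$$

**Theorem 2.3.** *Let the coupling be pairwise, let the delays be bounded and fair, and let $\gamma_i\lambda_i<1$ for all $i$. Assume one of the following:*

*(a) each $U_i$ is firmly quasi-nonexpansive, each $I-U_i$ is demiclosed at $0$, and the solution set $\Gamma$ of (1.1) is nonempty;*

*(b) $U_i=\operatorname{prox}_{\gamma_if_i}$ and the solution set $\Gamma$ of (1.2) is nonempty.*

*Then $\sum_k\|x^{k+1}-x^k\|^2<\infty$ and $(x^k)$ converges weakly to a point of $\Gamma$. Moreover, $\|\sum_iA_ix_i^k\|\to0$ in case (a), and $\Phi(x^k)\to\min\Phi$ in case (b). For random delays, the spaces are assumed separable and the conclusions hold almost surely.*

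*Proof.* The formula $\|\xi\|_i^2=\gamma_i^{-1}\|\xi\|^2-\|L_i\xi\|^2$ defines an equivalent Hilbert norm on $H_i$. Fix $s\in\Gamma$. After update $t$, denote the current values by $x_i$ and set

$$W_t=\sum_i\|x_i-s_i\|_i^2+\sum_{\text{pending}}\|A_{ji}(x_j^l-s_j)\|^2.$$

The last sum has one term for each future read, by an agent $i$, of a value $x_j^l$ that already exists.

Suppose that update $t$ computes $x_i^{k+1}$. Apply Lemma 2.1 with $\tilde x=\tilde x^+=s_i$ and $\tilde v=(A_{ji}s_j)_{j\ne i}$. The update removes exactly $\|\nu\|^2$ from the pending sum, and adds the future reads of $x_i^{k+1}$. Therefore

$$W_t\le W_{t-1}-\delta_t+\sum_{j\ne i}\big(n_{ji}(k+1)-1\big)\|A_{ij}(x_i^{k+1}-s_i)\|^2,$$

where $\delta_t\ge0$ is the quantity in (2.2). Each of these random variables takes finitely many values. Put $V_t(s)=\mathbb E[W_t\mid\mathcal F_t]$; in the deterministic case, $V_t(s)=W_t$. By fairness, for large $t$,

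$$\mathbb E[V_t(s)\mid\mathcal F_{t-1}]\le V_{t-1}(s)-\mathbb E[\delta_t\mid\mathcal F_{t-1}].$$

Hence, almost surely, $V_t(s)$ converges and $\sum\delta_t<\infty$. It follows that $(x^k)$ is bounded and that $\sum\|x^{k+1}-x^k\|^2<\infty$.

In case (b), Lemma 2.2 shows that $\Phi(x^k)\to\min\Phi$ and that the weak cluster points lie in $\Gamma$. In case (a), $\delta_t\to0$ gives $L_ix_i^k-v_i^k\to0$. As the delays are bounded, $A_{ij}x_i^k-A_{ji}x_j^k\to0$. The argument $u_i^k$ of $U_i$ satisfies $u_i^k-x_i^k\to0$ and $u_i^k-U_iu_i^k\to0$. By demiclosedness, the weak cluster points again lie in $\Gamma$.

It remains to prove that there is only one of them. We have

$$V_{km}(s)=\sum_i\|x_i^k-s_i\|_i^2+\sum_{i\ne j}\sum_{l=k-D}^kw_{ij}^k(l)\|A_{ji}(x_j^l-s_j)\|^2,$$

with weights in $[0,D+2]$ that do not depend on $s$. These functions of $s$ are equi-Lipschitz on bounded sets. In the random case, a countable dense subset of $\Gamma$ thus gives, as in [10], one event of probability one on which $V_{km}(s)$ converges for all $s\in\Gamma$.

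Let $s,s'$ be weak cluster points. Along a subsequence with $x^k\rightharpoonup s$, we also have $x^{k-h}\rightharpoonup s$ for $0\le h\le D$. Expanding the squares along this subsequence gives

$$\lim_k\big(V_{km}(s')-V_{km}(s)\big)\ge\sum_i\|s_i-s_i'\|_i^2.$$

The same holds with $s$ and $s'$ exchanged. Adding the two inequalities yields $s=s'$. □

The bound $\gamma_i\lambda_i<1$ is sharp. For two unconstrained scalar agents with $A=B=1$ and $d_{12}=d_{21}=0$, each step multiplies $x-y$ by $1-2\gamma$. Since constant delays are fair, we obtain $\rho^*(D,0)=1$. The example also gives $\rho^*(D,J)\le1$ for all $J$.

## 3. From constant delays to jitter

When the delays fluctuate, some values are skipped and others are read several times, so $W_t$ need not decrease. We compare the trajectory with its own time shifts instead. This device is in the spirit of Zames and Falb [19]. Bounding the effect of jitter by increments of the signal is customary in control [11].

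**Theorem 3.1.** *Let the coupling be pairwise, suppose that (1.2) has a solution, and let $U_i=\operatorname{prox}_{\gamma_if_i}$. Let the delays be bounded by $D$ with jitter at most $J$, where $1\le J\le D$. If*

$$\gamma_i\lambda_i\le\rho:=\frac1{40\sqrt{DJ}}\qquad\text{for all }i,$$

*then $\sum_k\|x^{k+1}-x^k\|^2<\infty$, $\Phi(x^k)\to\min\Phi$, and every weak cluster point of $(x^k)$ is a minimizer.*

*Proof.* Let $d_{ij}=\max(0,\max_kd_{ij}(k))$, so that $0\le d_{ij}-d_{ij}(k)\le J$. Fix $\kappa>2D$ and replace $d_{ij}(k)$ by $d_{ij}$ for $k\ge\kappa$. The modified delays are fair. By Theorem 2.3, the modified iterates satisfy

$$Z^2:=\sum_i\sum_k\gamma_i^{-1}\|x_i^{k+1}-x_i^k\|^2<\infty.$$

We shall bound $Z$ independently of $\kappa$. Letting $\kappa\to\infty$ and applying Lemma 2.2 will then finish the proof. Below, $O(1)$ denotes a quantity bounded independently of $\kappa$.

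Sequences are indexed by $\mathbb Z$, and we write $(Sa)^k=a^{k-1}$ and $(\Delta a)^k=a^{k+1}-a^k$. Norms and inner products of sequences are those of $\ell^2$. When the indices $i,j$ are omitted, we also sum over ordered pairs. Set

$$a_{ij}^k=A_{ij}x_i^k,\qquad r_{ij}=a_{ij}-S^{d_{ij}}a_{ji},\qquad e_{ij}^k=a_{ji}^{k-d_{ij}(k)}-a_{ji}^{k-d_{ij}},$$

with $e_{ij}^k=0$ for $k<0$. The residual used by agent $i$ at step $k$ is $(r_{ij}^k-e_{ij}^k)_j$. With $X=\|\Delta a\|$, we have

$$X^2\le\rho Z^2,\qquad\|e\|\le JX,\qquad\|(I-S^h)a\|\le hX\quad(h\ge1).$$

*Step 1: the residual varies little over $2D$ steps.* Let $1\le h\le2D$ and $\nabla=I-S^h$. Apply Lemma 2.1 to the updates of agent $i$ at steps $k$ and $k-h$, and sum over $i$ and $k\ge h$. The omitted terms involve only $x^0,\dots,x^{2D}$. Since shifts are isometries,

$$(1-\rho)\|\nabla r-\nabla e\|^2\le2\|\nabla a\|\,\|\nabla e\|+\|\nabla e\|^2+O(1)\le12DJX^2+O(1).$$

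As $\rho\le1/4$ and $\|\nabla e\|\le2JX$, this gives

$$\|(I-S^h)r\|\le6\sqrt{DJ}\,X+O(1).$$

The function $\varphi_{ij}(h)=\|(I-S^h)r_{ij}\|$ is even and subadditive on $\mathbb Z$. Summing $\varphi_{ij}(h)^2\le2\varphi_{ij}(g)^2+2\varphi_{ij}(h-g)^2$ over $1\le g\le2D$, we find that $\phi_{ij}:=\max_{1\le h\le2D}\varphi_{ij}(h)$ satisfies

$$2D\,\phi_{ij}^2\le6\sum_{g=1}^{2D}\varphi_{ij}(g)^2.$$

Consequently,

$$\Big(\sum_{i\ne j}\phi_{ij}^2\Big)^{1/2}\le6\sqrt{6DJ}\,X+O(1). \tag{3.1}$$

*Step 2: a descent inequality.* For $k\ge1$, the subgradient inequality gives

$$f_i(x_i^{k+1})-f_i(x_i^k)\le-\gamma_i^{-1}\|x_i^{k+1}-x_i^k\|^2-\sum_{j\ne i}\langle r_{ij}^k-e_{ij}^k,\Delta a_{ij}^k\rangle.$$

Write $r_{ij}=(a_{ij}-a_{ji})+(I-S^{d_{ij}})a_{ji}$. For $c=a_{ij}-a_{ji}$, use

$$2\langle c^k,\Delta c^k\rangle=\|c^{k+1}\|^2-\|c^k\|^2-\|\Delta c^k\|^2.$$

When we sum over $i$ and $k$, the values of $\Phi$ telescope. Since $\Phi$ is bounded below, $\sum_{i<j}\|\Delta(a_{ij}-a_{ji})\|^2\le2X^2$ and $\langle e,\Delta a\rangle\le JX^2$, we obtain

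$$Z^2\le(1+J)X^2-\sum_{i<j}B_{ij}+O(1), \tag{3.2}$$

where

$$B_{ij}=\langle(I-S^{d_{ij}})a_{ji},\Delta a_{ij}\rangle+\langle(I-S^{d_{ji}})a_{ij},\Delta a_{ji}\rangle.$$

*Step 3: a lower bound for $B_{ij}$.* Put $\alpha=\Delta a_{ij}$, $\beta=\Delta a_{ji}$, $d=d_{ij}$ and $p=d_{ij}+d_{ji}\le2D$. If $p=0$, then $B_{ij}=0$. Otherwise set

$$w=\sum_{g=1}^pS^g\alpha=(I-S^p)a_{ij}=r_{ij}+S^dr_{ji}.$$

Since $S^d\beta=\alpha-\Delta r_{ij}$,

$$\begin{aligned}B_{ij}&=\sum_{g=1}^d\langle S^g\beta,\alpha\rangle+\sum_{g=1}^{p-d}\langle S^g\alpha,\beta\rangle=\langle w+\alpha-S^d\alpha,S^d\beta\rangle\\&\ge\langle w,\alpha\rangle-\langle w,\Delta r_{ij}\rangle-2\|\alpha\|\|\beta\|.\end{aligned}$$

On the one hand,

$$\langle w,\Delta r_{ij}\rangle=\Big\langle\alpha,\sum_{g=1}^pS^{-g}\Delta r_{ij}\Big\rangle\le\|\alpha\|\,\varphi_{ij}(p).$$

On the other hand,

$$\langle w,\alpha\rangle=\frac{\|w\|^2}p+\frac1p\sum_{g=1}^p\langle w-S^{-g}w,\alpha\rangle\ge-\|\alpha\|(\phi_{ij}+\phi_{ji}).$$

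Thus $-B_{ij}\le\|\alpha\|(2\phi_{ij}+\phi_{ji})+\|\alpha\|^2+\|\beta\|^2$. The Cauchy–Schwarz inequality, (3.1) and $6\sqrt{30}<33$ give

$$-\sum_{i<j}B_{ij}\le(33\sqrt{DJ}+1)X^2+O(1)X.$$

Inserting this in (3.2), we conclude that

$$Z^2\le36\sqrt{DJ}\,X^2+O(1)(1+X)\le\tfrac9{10}Z^2+O(1)(1+Z).$$

Hence $Z=O(1)$. □

Unlike Theorem 2.3, Theorem 3.1 does not assert weak convergence of the whole sequence.

Our counterexamples are first built for averaged delays. The next lemma turns them into deterministic ones; for the use of traces, compare [8]. A *pattern* is a list of delays for finitely many consecutive steps. If all $U_i=I$, a pattern $\pi$ acts on histories $(x^k,\dots,x^{k-D})$ by a linear map $M_\pi$.

**Lemma 3.2.** *Consider any coupling in finite dimensions, with all $U_i=I$. Let $\mathcal P$ be a finite set of patterns of the same length, and assume that:*

*(i) some convex combination $\bar M$ of the $M_\pi$, $\pi\in\mathcal P$, has spectral radius greater than $1$;*

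*(ii) for each link $(i,j)$ on which a positive delay occurs, the map $x^0\mapsto x_j^1-x_j^0$ is onto $H_j$, whichever step of a pattern is used first.*

*Fix $k_1\ge1$. Then the iterates of (DCQA) grow exponentially for some $x^0$ and some delays. These delays are a shifted periodic concatenation of patterns from $\mathcal P$, except possibly for one read at step $k_1$, on a link as in (ii), which returns $x_j^0$ or $x_j^1$.*

*Proof.* Suppose that every finite product of the $M_\pi$ has spectral radius at most $1$. Then $|\operatorname{tr}\bar M^n|$ is bounded by the dimension. The series $\sum_{n\ge0}z^n\operatorname{tr}\bar M^n$ is therefore holomorphic for $|z|<1$. Near $0$ it equals $\sum_\lambda(1-\lambda z)^{-1}$, summed over the eigenvalues of $\bar M$, and this contradicts (i). So some periodic concatenation has an exponentially growing solution, starting from some history.

By linearity, this solution is the sum of a solution with constant history and finitely many impulse responses. An impulse response is the solution that is zero until one read, on a link as in (ii), is altered by a vector $\xi\in H_j$.

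If the solution with constant history grows exponentially, we are done. Otherwise some impulse response does. Shift the periodic delays so that the impulse occurs at step $k_1$, and choose $x^0$ with $x_j^1-x_j^0=\xi$. Consider the two runs from $x^0$ in which that read returns $x_j^1$ and $x_j^0$, respectively. Their difference is the impulse response, so one of them grows exponentially. □

**Theorem 3.3.** *There is an absolute constant $K$ with the following property. Let $1\le J\le D$ be integers and let $\gamma\in(0,1]$ satisfy $\gamma\sqrt{DJ}\ge K$. Then there exist linear maps $A:\mathbb R^3\to\mathbb R^3$ and $B:\mathbb R^2\to\mathbb R^3$ of norm at most $1$, a starting point, and eventually periodic delays $d(k)\in[0,D]$ with jitter at most $J$, such that the iterates of*

$$\begin{cases}x_{k+1}=x_k-\gamma A^*(Ax_k-By_{k-d(k)}),\\ y_{k+1}=y_k+\gamma B^*(Ax_{k+1}-By_k)\end{cases} \tag{3.3}$$

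*grow exponentially and $(Ax_k-By_k)$ is unbounded.*

The idea is as follows. A wave of small frequency circulating between the two agents is damped only at second order in the frequency. A suitable periodic jitter amplifies it at first order. This is analogous to the long-wave instability of periodic dynamos [14].

*Proof.* In this proof $\mathrm i=\sqrt{-1}$.

*Step 1: a limiting equation.* Let

$$b=(1,1)^{\mathsf T},\qquad N=\operatorname{diag}(4,5),\qquad N(t)=N+\frac{bb^{\mathsf T}}{1+t}.$$

Let $c_{\pm1}=1$, $c_{\pm2}=\pm\mathrm i$, and $c_n=0$ otherwise. Let $0<\varepsilon\le1/8$. Consider a family $R=(R_n)$ of $2\times2$ matrices of norm at most $1$, indexed by the nonzero elements of $\mathbb Z$ or of $\mathbb Z/\ell\mathbb Z$ with $\ell\ge5$. Define

$$G(R)=\sum_{r\ge1}\varepsilon^{r+1}\sum_{n_1,\dots,n_r\ne0}c_{-n_r}c_{n_r-n_{r-1}}\cdots c_{n_2-n_1}c_{n_1}\,R_{n_r}\cdots R_{n_1}. \tag{3.4}$$

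The $r$th term has norm at most $\varepsilon(4\varepsilon)^r$ and involves only indices with $|n|\le2r$. Hence $G$ is continuous under convergence of each $R_n$, also when $\ell\to\infty$.

For a real symmetric matrix $\Sigma$, for $\operatorname{Re}\mu\ge0$ and for $0\le\sigma\le1/2$, set

$$t_n=\mathrm i(n+\sigma),\qquad\Lambda_n^\infty=\mu I-t_n\Sigma-t_n^2N(t_n),\qquad R_n^\infty=t_n(\Lambda_n^\infty)^{-1}\quad(n\ne0).$$

The Hermitian part of $\Lambda_n^\infty$ is at least $4|t_n|^2I$, so $\|R_n^\infty\|\le1/2$. Write $G^\infty(\Sigma,\mu,\sigma)=G(R^\infty)$.

When $\Sigma=0$ and $\mu=\sigma=0$, the Sherman–Morrison formula shows that $R_n^\infty$ equals

$$R_n^0=\frac{\mathrm i}n(N^{-1}-\chi_nY),\qquad Y=N^{-1}bb^{\mathsf T}N^{-1},\qquad\chi_n=\frac1{1+b^{\mathsf T}N^{-1}b+\mathrm in}.$$

Thus the commutators are $[R_n^0,R_l^0]=-\frac{\chi_n-\chi_l}{nl}[N^{-1},Y]$. Choose the real symmetric matrix

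$$\Sigma=-\varepsilon^2(R_1^0+R_{-1}^0+R_2^0+R_{-2}^0).$$

At $\mu=\sigma=0$ we then have $R_n^\infty=R_n^0+O(\varepsilon^2)$, so $\Sigma$ cancels the term $r=1$ of (3.4) up to $O(\varepsilon^4)$. The term $r=2$ comes from the six pairs $(n_1,n_2)=\pm(1,2),\pm(2,1),\pm(1,-1)$. We obtain

$$\begin{aligned}\Sigma+G^\infty(\Sigma,0,0)&=\mathrm i\varepsilon^3\big([R_1^0,R_2^0]+[R_{-2}^0,R_{-1}^0]+[R_1^0,R_{-1}^0]\big)+O(\varepsilon^4)\\&=-\varepsilon^3\operatorname{Im}(\chi_1+\chi_2)\,[N^{-1},Y]+O(\varepsilon^4).\end{aligned}$$

Here $\operatorname{Im}(\chi_1+\chi_2)<0$, and $[N^{-1},Y]$ is a nonzero real skew-symmetric matrix. We can therefore fix $\varepsilon$ so that $\Sigma+G^\infty(\Sigma,0,0)$ has an eigenvalue with negative imaginary part. Let $\mathbb D$ be a closed disc around this eigenvalue, contained in the open lower half-plane, with no eigenvalue on its boundary.

For $\omega\in\mathbb D$ and $\sigma>0$ put $\mu=\mathrm i\sigma\omega$, so that $\operatorname{Re}\mu>0$. As $\sigma\to0$,

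$$(\mathrm i\sigma)^{-2}\det\big(\Lambda_0^\infty-t_0G^\infty(\Sigma,\mu,\sigma)\big)\longrightarrow\det\big(\omega I-\Sigma-G^\infty(\Sigma,0,0)\big) \tag{3.5}$$

uniformly on $\mathbb D$. By Rouché's theorem we can fix $\sigma=1/q$, with an integer $q\ge2$, such that the left side of (3.5) has a zero inside $\mathbb D$ and none on its boundary. The objects $\varepsilon,\Sigma,\mathbb D,q$ do not depend on $\gamma,D,J$.

*Step 2: the example.* Suppose first that $J/D$ is small. Set

$$\ell=\lfloor D/q\rfloor,\quad\theta=\frac{2\pi}\ell,\quad\eta=J\theta,\quad T=\big\lceil\sqrt{J/\theta}\,\big\rceil,\quad d=q\ell+1-4T.$$

All limits below are taken as $\eta\to0$ and are uniform in $J\ge1$ and $\omega\in\mathbb D$. We have $\theta\le\eta$, $J/T\le\sqrt\eta$, $T\to\infty$ and $T^2\theta^2/\eta\to1$. For small $\eta$ we also have $J\le d\le D$. Define

$$\Theta_1=\operatorname{diag}(2,1),\qquad\Theta_2=\operatorname{diag}(2,3),$$

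$$M_1=T\Theta_1+J(4\varepsilon I-bb^{\mathsf T}-\Sigma),\qquad M_2=T\Theta_2.$$

Then $\Theta_1+\Theta_2=4I$ and $\Theta_1^2+\Theta_2^2=2N$. For small $\eta$, both $M_1$ and $M_2$ are at least $(T/2)I\ge2I$.

Introduce coordinates $u,v\in\mathbb R^2$ and $h\in\mathbb R$, and operators $A,B$, by

$$x=\sqrt\gamma\,\big(M_1^{1/2}u,\sqrt J\,h\big),\quad y=\sqrt\gamma\,M_2^{1/2}v,\quad Ax=\big(u,\sqrt\eta\,(b^{\mathsf T}u-h)\big),\quad By=(v,0).$$

Since $\|Ax\|^2\le(1+4\eta)\|u\|^2+2\eta h^2$, for small $\eta$ both operators have norm at most $1$ provided that

$$\gamma T\ge4\quad\text{and}\quad\gamma\ge2\theta. \tag{3.6}$$

In these coordinates (3.3) becomes

$$\begin{aligned}M_1(u_{k+1}-u_k)&=v_{k-d(k)}-u_k-\eta b(b^{\mathsf T}u_k-h_k),\\ h_{k+1}-h_k&=\theta(b^{\mathsf T}u_k-h_k),\\ M_2(v_{k+1}-v_k)&=u_{k+1}-v_k.\end{aligned} \tag{3.7}$$

Let

$$p(t)=\varepsilon(4+2\cos t-2\sin2t)=4\varepsilon+\varepsilon\sum_nc_ne^{\mathrm int}\in[0,1].$$

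The *averaged system* is (3.7) with $v_{k-d(k)}$ replaced by

$$v_{k-d}+p(\theta(k-d))\,(v_{k-d+J}-v_{k-d}).$$

It has period $\ell$. Its transition matrix over one period is a convex combination of those of the patterns with $d(k)\in\{d,d-J\}$.

*Step 3: the averaged system is unstable.* We look for a solution

$$v_k=\sum_{n\in\mathbb Z/\ell\mathbb Z}\hat v_nz_n^k,\qquad z_n=\exp\Big(\theta t_n+\frac{\eta\mu}{q\ell}\Big).$$

Note that $|z_n|>1$ and $z_n^{q\ell}=e^{\eta\mu}$. Put $w_n=z_n-1$ and $\beta_n=(z_n^J-1)/\eta$. Then $|w_n+\theta|\ge\theta$. The last two equations of (3.7) hold if the coefficients of $u$ and $h$ are

$$\hat u_n=z_n^{-1}(I+w_nM_2)\hat v_n,\qquad\hat h_n=\frac{\theta\,b^{\mathsf T}\hat u_n}{w_n+\theta}.$$

The averaged first equation then becomes

$$\Lambda_n\hat v_n=\varepsilon\sum_lc_{n-l}\beta_l\hat v_l, \tag{3.8}$$

where

$$\eta\Lambda_n=z_n^{d-1}\Big(I+w_nM_1+\frac{\eta w_n}{w_n+\theta}bb^{\mathsf T}\Big)(I+w_nM_2)-I-4\varepsilon(z_n^J-1)I.$$

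For fixed $n$ we have $w_n/\theta\to t_n$ and $\beta_n\to t_n$. Expanding the logarithms of the diagonal entries gives

$$z_n^{-4T}(I+w_nT\Theta_1)(I+w_nT\Theta_2)=I-\eta t_n^2N+o(\eta),$$

because $T\theta^2$ and $T^3\theta^3$ are $o(\eta)$. Since $z_n^{d-1}=e^{\eta\mu}z_n^{-4T}$, it follows that

$$\Lambda_n\to\mu I-t_n^2N-t_n(bb^{\mathsf T}+\Sigma)+\frac{t_n}{1+t_n}bb^{\mathsf T}=\Lambda_n^\infty. \tag{3.9}$$

We claim that, for small $\eta$, all the matrices $R_n=\beta_n\Lambda_n^{-1}$ with $1\le|n|\le\ell/2$ exist and have norm at most $1$. For these $n$,

$$|w_n|\ge\theta|n|/\pi,\qquad1\le|z_n^{d-1}|\le2,\qquad|z_n^J-1|\le2J|w_n|.$$

Moreover, for $\tau\ge T\ge2$,

$$|1+\tau w_n|^2=1-\tau+\tau|z_n|^2+\tau(\tau-1)|w_n|^2\ge1+\tfrac12T^2|w_n|^2.$$

So the diagonal matrix $z_n^{d-1}(I+w_nT\Theta_1)(I+w_nT\Theta_2)-I$ has diagonal entries of modulus at least $T^2|w_n|^2/2$. For an absolute constant $C_0$, it differs from $\eta\Lambda_n$ in norm by at most

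$$C_0J|w_n|(1+T|w_n|)\le C_0T^2|w_n|^2\Big(\frac\pi{|n|}+\sqrt\eta\Big).$$

Hence there is an absolute $n_0$ such that, for $|n|\ge n_0$ and small $\eta$,

$$\|R_n\|\le\frac{8J}{T^2|w_n|}\le\frac{8\pi}{|n|}\le1.$$

For $1\le|n|<n_0$, the claim follows from (3.9) and $\|R_n^\infty\|\le1/2$.

Given $\hat v_0$, we can now solve the equations (3.8) with $n\ne0$ by a Neumann series in the unknowns $\beta_n\hat v_n$. The equation for $n=0$ becomes

$$(\Lambda_0-\beta_0G(R))\hat v_0=0.$$

The determinant of this matrix is holomorphic in $\omega$. By (3.9) and the continuity of $G$, it converges uniformly on $\mathbb D$ to the determinant on the left of (3.5). By Rouché's theorem it has a zero in $\mathbb D$ for small $\eta$. We obtain a nonzero solution of the averaged system that is multiplied by $z_0^\ell$ in each period, and $|z_0^\ell|>1$.

*Step 4: conclusion.* Condition (i) of Lemma 3.2 has just been verified. For (ii), take $v_0=0$ and $h_0=b^{\mathsf T}u_0$. Then $v_1-v_0=M_2^{-1}(I-M_1^{-1})u_0$, which can be any vector.

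Apply the lemma with $k_1=d-J+1$. At this step the delays $d-J$ and $d$ return $y_1$ and $y_0$, respectively. We therefore get exponential growth with eventually periodic delays in $\{d-J,d\}$.

If the residual were bounded, then $u_k-v_k$ and $b^{\mathsf T}u_k-h_k$ would be bounded. Since $(M_2-I)(v_{k+1}-v_k)=u_{k+1}-v_{k+1}$, the iterates would grow at most linearly. So the residual is unbounded.

The construction works whenever $J\le cD$, for an absolute $c>0$. Since $T^2\ge DJ/(4\pi q)$ and $\theta\le4\pi q/D$, condition (3.6) holds once $\gamma\sqrt{DJ}$ exceeds an absolute constant.

Finally, suppose that $J>cD$. We have $D\ge\gamma\sqrt{DJ}\ge K$. For large $K$, the integer $J'=\lfloor cD\rfloor\le J$ satisfies $J'\ge\max(1,cD/2)$, and so $\gamma\sqrt{DJ'}\ge K\sqrt{c/2}$. It suffices to apply the construction with $J'$. □

Theorems 3.1 and 3.3, together with $\rho^*\le1$, prove (1.4).

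## 4. From split equalities to general couplings

Algorithm (DCQA) makes sense for every coupling, and one may ask whether (1.3) is needed in Theorem 2.3. We show that it is.

In finite dimensions, (1.3) says that the matrix $(A_i^*A_j)$ has block factor width at most two. This cone and its dual are studied in [4, 21]. The next theorem can be viewed as a block counterpart of the necessity theorem of Chazan and Miranker [7]. It also resembles the necessity of scaled small-gain conditions for time-varying uncertainty [15]. Here, however, the only available perturbation is to delay and reorder messages.

**Theorem 4.1.** *Suppose that the coupling is not pairwise. Then there are finite-dimensional subspaces $C_i\subset H_i$ and a constant $K'$, depending only on the coupling, with the following property. For all positive steps with $\gamma_i\lambda_i\le1$, there are a starting point and deterministic, eventually periodic, fair delays bounded by $K'/\min_i\gamma_i$ for which the iterates of (DCQA) with $U_i=P_{C_i}$ grow exponentially. If the $H_i$ are finite-dimensional, one can take $C_i=H_i$.*

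*Proof.* *Step 1: reduction.* Put $\mathsf Q_{ij}=A_i^*A_j$. By taking square roots, we see that the coupling is pairwise if and only if $\mathsf Q$ is a sum of positive semidefinite operators, one acting on each $H_i\oplus H_j$. Each summand then has norm at most $\|\mathsf Q\|$.

Suppose that every restriction to a product of finite-dimensional subspaces had such a decomposition. Extend the summands by zero and take a cluster point of the resulting net in the weak operator topology. This would decompose $\mathsf Q$. Hence some restriction, to subspaces $C_i$, is not pairwise.

For a starting point in $\prod C_i$, (DCQA) is the unconstrained iteration for the restricted operators. We may further pass to the orthogonal complements of their kernels, which the iteration preserves. So we assume that the $H_i$ are finite-dimensional, that $U_i=I$, and that $\mathsf Q_{ii}\ge\alpha I$ for some $\alpha>0$.

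*Step 2: separation.* The pairwise matrices form a convex cone, which is closed by the bound on the summands. Separating $\mathsf Q$ from it gives a symmetric block matrix $Z$ with

$$\operatorname{tr}(Z\mathsf Q)<0,\qquad\begin{pmatrix}Z_{ii}&Z_{ij}\\Z_{ji}&Z_{jj}\end{pmatrix}\ge0\quad(i<j).$$

After adding a small multiple of $I$ to $Z$, these submatrices are positive definite. Let $\mu_{ij}$ be the centered Gaussian law on $H_i\times H_j$ with this covariance. Its marginal $\mu_i$ on $H_i$ does not depend on $j$.

Partition each $H_i$ into $n$ cells $E_i(1),\dots,E_i(n)$ of equal $\mu_i$-measure, with barycenters $\xi_i(a)$. Use products of quantile intervals along the principal axes of $Z_{ii}$. Along a suitable sequence $n\to\infty$, the map sending a point to the barycenter of its cell then tends to the identity in $L^2(\mu_i)$. The matrices

$$\Pi_{ij}(a,a')=n\,\mu_{ij}\big(E_i(a)\times E_j(a')\big),\qquad\Pi_{ji}=\Pi_{ij}^{\mathsf T}\qquad(i<j)$$

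are doubly stochastic, and

$$\frac1n\Big(\sum_{i,a}\langle\xi_i(a),\mathsf Q_{ii}\xi_i(a)\rangle+\sum_{i\ne j}\sum_{a,a'}\Pi_{ij}(a,a')\langle\xi_i(a),\mathsf Q_{ij}\xi_j(a')\rangle\Big)\longrightarrow\operatorname{tr}(Z\mathsf Q).$$

Fix $n$ for which the left side is negative. Define an operator on $\prod_iH_i^n$ by

$$(\mathcal T\zeta)_i(a)=-\mathsf Q_{ii}^{-1}\sum_{j\ne i}\sum_{a'}\Pi_{ij}(a,a')\mathsf Q_{ij}\zeta_j(a').$$

It is self-adjoint for the inner product weighted by the $\mathsf Q_{ii}$, and its Rayleigh quotient at $\xi$ exceeds $1$. So $\mathcal T$ has an eigenvalue greater than $1$.

*Step 3: the delays.* Divide time into rounds, each consisting of $n$ slots of $L$ steps. A pattern is given by permutations $\pi_{ij}$ of the $nL$ positions in a round. At position $t$, agent $i$ reads the value that agent $j$ held at position $\pi_{ij}(t)$ of the preceding round. Every concatenation of such patterns is fair, with delays between $1$ and $2nL$.

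The transition map of a round is affine in the permutation matrices. By Birkhoff's theorem, every doubly stochastic matrix is a convex combination of permutation matrices. Hence one convex combination of the transition maps is the following system. Throughout slot $a$, agent $i$ reads $\sum_{a'}\Pi_{ij}(a,a')\bar x_j(a')$, where $\bar x_j(a')$ is the average of $x_j$ over slot $a'$ of the preceding round. In this system, during slot $a$,

$$x_i^{k+1}-(\mathcal T\bar x)_i(a)=(I-\gamma_i\mathsf Q_{ii})\big(x_i^k-(\mathcal T\bar x)_i(a)\big).$$

Let $\gamma=\min_i\gamma_i$. Since $0\le I-\gamma_i\mathsf Q_{ii}\le(1-\gamma\alpha)I$, both

$$(I-\gamma_i\mathsf Q_{ii})^L\qquad\text{and}\qquad\frac1L\sum_{t=0}^{L-1}(I-\gamma_i\mathsf Q_{ii})^t$$

have norm at most $1/(L\gamma\alpha)$. The averaged transition thus induces a linear map on the pairs $(\bar x,z)$, where $z$ is the value at the start of a round. This map acts on a space whose dimension does not depend on $L$, and it differs by $O(1/(L\gamma))$ from

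$$(\bar x,z)\longmapsto\big(\mathcal T\bar x,\ (\mathcal T\bar x)(n)\big).$$

By continuity of eigenvalues, its spectral radius exceeds $1$ when $L=\lceil K''/\gamma\rceil$, with $K''$ depending only on the coupling. The same is then true of the averaged transition on histories, of which it is a quotient.

This is condition (i) of Lemma 3.2. Condition (ii) holds because $x_j^1-x_j^0=-\gamma_j(\mathsf Qx^0)_j$ and $\mathsf Q_{jj}$ is invertible. Apply the lemma with $k_1=1$. One exceptional read does not affect fairness. □

**Corollary 4.2.** *For any coupling, the following are equivalent:*

*(i) the coupling is pairwise;*

*(ii) there are positive steps with $\gamma_i\lambda_i\le1$ for which the iterates of (DCQA) are bounded for all projections $U_i$ onto closed subspaces, all starting points and all bounded deterministic fair delays;*

*(iii) the conclusions of Theorem 2.3 hold for this coupling whenever its other assumptions are satisfied.*

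*Proof.* Theorem 2.3 gives (i)⇒(iii). The implication (iii)⇒(ii) holds because $0$ is a solution when the constraints are subspaces. Theorem 4.1 gives (ii)⇒(i). □

## 5. Some special cases

**5.1. Two agents.** Every two-agent coupling is pairwise. For constant steps, Theorem 2.3 therefore extends Theorems 2.1 and 3.1 of [13] to arbitrary constant delays, with no reduction of the step.

In contrast, let $\gamma\in(0,1]$ and $D\ge K^2/\gamma^2$. Theorem 3.3 with $J=1$ gives a divergent instance in which one delay takes two consecutive values and the other link is undelayed. The sequence $k-d(k)$ is then nondecreasing, so the messages are even read in their original order.

**5.2. Random transmission times.** Suppose that on each link the value with index $l\in\mathbb Z$ becomes available at step $l+\tau_l$. Let the $\tau_l\in\{0,\dots,D\}$ be independent and identically distributed, and let the links be independent. Each agent reads the available value with the largest index.

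These delays are fair. Indeed, $x^l$ depends only on transmission times with indices below $l$, which we use to generate the filtration. The count $n_{ij}(l)$ depends only on those with indices at least $l$. By stationarity, for $l\ge1$,

$$\mathbb E\,n_{ij}(l)=\sum_{h=0}^D\mathbb P\big(d_{ij}(l+h)=h\big)=1.$$

In the same way, delays $d_{ij}(k)\in\{0,\dots,D\}$ drawn independently at each step from fixed laws are fair. Under the assumptions of Theorem 2.3, neither kind of randomness requires a smaller step.

**5.3. Scalar variables and sums.** Let $H_i=\mathbb R$ and $A_i\ne0$. By [4], the coupling is pairwise exactly when the entrywise absolute value of the Jacobi matrix of $(A_i^*A_j)$ has spectral radius at most $1$. This is the non-strict form of the Chazan–Miranker condition [7].

For example, the coupling $x_1+x_2+x_3=0$ is not pairwise, so Theorem 4.1 applies to it. Any problem (1.1) can nevertheless be made pairwise by adding a coordinator. Its variable $(w_1,\dots,w_m)$ is constrained by $\sum w_i=0$, and it is tied to the other agents by the split equalities $A_ix_i=w_i$.

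To summarize, we determined, up to absolute constants, the worst-case critical step of the alternating CQ-algorithm on networks of split equalities as a function of delay and jitter. We also showed that bounded fair delays require no reduction of the step on these networks, and that no other linear coupling has this property.
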